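# Metric Regularity of Mappings and the Topology of Set Images

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which finite-dimensional sets are images of mappings that are metrically regular onto their own ranges. A closed semialgebraic set is, near a given point, the image of a Euclidean space under a continuous semialgebraic mapping of this kind if and only if, at every nearby point, its local manifold part is connected and has finite fundamental group. The same condition governs images of closed convex semialgebraic sets, and for polyhedral sets the mapping can be chosen piecewise affine. A global version characterizes the compact images. In contrast, every compact polyhedron is the image of a compact manifold under a metrically regular Lipschitz mapping, which in general cannot be semialgebraic. The dimension of the domain is not prescribed in these results.

**Keywords** Variational analysis · Metric regularity · Set images · Semialgebraic mappings · Lipschitz quotients · Local fundamental groups

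**Mathematics Subject Classification (2020)** Primary 49J53 · 14P10; Secondary 57Q40 · 54C10 · 90C31

## 1 Introduction

This paper concerns the geometry of set images under metrically regular mappings. The Lyusternik-Graves theorem identifies metric regularity of a smooth mapping with surjectivity of its derivative. To go beyond the surjective case, Mordukhovich and Wang [12] introduced *restrictive metric regularity* (RMR), which is metric regularity of $f\colon X\to f(X)$. Mordukhovich, Nam and Wang [11] then showed that metric regularity of $f\colon\Omega\to f(\Omega)$, at or around a point, yields exact formulas for normals to $f(\Omega)$. However, their sufficient condition for this property [11, Theorem 3.1] forces the derivative to be surjective. This leaves open a basic question about the scope of the theory: *which sets are metrically regular images?*

For a $C^1$ mapping $f\colon\mathbb R^n\to\mathbb R^m$ the answer is classical. The RMR property bounds the nonzero singular values of $\nabla f$ away from zero, so the rank is locally constant and the image is locally a manifold. Nonsmooth mappings, and restrictions to convex sets, can have singular images. We obtain two results on the singularities that occur.

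The first is a complete characterization for *continuous semialgebraic* mappings on closed convex semialgebraic sets. Let $M^\circ$ be the set of points near which a closed semialgebraic set $M$ is semialgebraically a manifold, possibly with boundary. Then $M$ is locally such a metrically regular image if and only if the intersection of $M^\circ$ with a small ball about each nearby point of $M$ is *connected and has finite fundamental group* (Theorem 5.2). For polyhedral $M$ the mapping can be piecewise affine; in general it need not be Lipschitz. For example, let $1\le r<p\le q$. The set of $p\times q$ matrices of rank at most $r$ is such an image near its singular points exactly when $r\le p-2$. The finiteness condition comes from regularity *around* a point and does not follow from regularity *at* every point. Thus fundamental groups distinguish the two hypotheses used in [11].

The second result shows that semialgebraicity is essential. *Every* polyhedral set, including those that branch or have varying dimension, is locally the image of a Euclidean space under a *Lipschitz* mapping with the RMR property (Theorem 6.4). In particular, the constant rank conclusion fails for such mappings.

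The closest earlier results concern open mappings and Lipschitz quotients. Smale [16] showed that proper open surjections between locally well-behaved spaces have images of finite index on fundamental groups. Walsh [21] proved a converse, up to homotopy, for mappings from manifolds of dimension at least three to polyhedra. His theorem provides neither a linear rate nor semialgebraicity. Open semialgebraic mappings are Hölder metrically regular [9], and open smooth parametrizations are exactly those that create no spurious local minimizers [10]. Nash images of Euclidean spaces, with no openness requirement, are characterized in [4]. Lipschitz mappings that are globally metrically regular are the Lipschitz quotients of [1]. Every separable complete geodesic space is a Lipschitz quotient of any Banach space containing $\ell_1$ [7]; see [8] for recent developments. Our domains are finite-dimensional.

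Both existence proofs resolve singularities by replacing cones over links with manifolds. This procedure is familiar in topology [18]; the work here is to keep it metrically regular.

Section 2 collects the basic constructions, and Section 3 derives the necessary conditions. Section 4 develops the resolution of polyhedra. Section 5 contains the characterizations for semialgebraic mappings and their consequences. Section 6 treats Lipschitz mappings.

We use [2] for semialgebraic geometry and [14] for piecewise linear (PL) topology. A *polyhedral set* is a finite union of closed convex polyhedra, and a *polyhedron* is a compact polyhedral set. Manifolds have pure dimension but may be disconnected and may have boundary. We write $I:=[-1,1]$, $A*B$ for the join, and $\operatorname{ri}\sigma$ and $\operatorname{lk}\sigma$ for the relative interior and link of a simplex. The cone over $V$ is $CV:=\{tv\mid v\in V,\ 0\le t\le1\}$, where $V$ is placed in a hyperplane missing the origin. The symbol $\asymp$ means that a ratio lies between two positive constants.

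## 2 Basic Constructions

A mapping $f\colon E_1\to E_2$ between metric spaces is *metrically regular around* $\bar x$ if there is $\mu>0$ such that

$$\operatorname{dist}\big(x;f^{-1}(y)\big)\le\mu\,d\big(f(x),y\big)\tag{2.1}$$

for all $x$ near $\bar x$ and all $y\in E_2$ near $f(\bar x)$. It is metrically regular *at* $\bar x$ if this is required only for $x=\bar x$. For a continuous surjection between compact spaces, regularity around every point is equivalent to (2.1) for all $x$ and $y$. A Lipschitz surjection satisfying (2.1) for all $x$ and $y$ is a *Lipschitz quotient*.

Let $M\subset\mathbb R^m$ be closed and semialgebraic. Its *manifold part* $M^\circ$ consists of the points whose link, in a semialgebraic triangulation of a neighborhood, is a PL sphere or ball (the empty sphere included). This set is open and dense in $M$. It does not depend on the triangulation, by the PL uniqueness of semialgebraic triangulations [15].

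**Definition 2.1** (finiteness property) Given $y\in M$, let $U$ be its open star in a triangulation, and put $R_y:=U\cap M^\circ$. We say that $M$ has *property* (F) *at* $y$ if $R_y$ is connected and $\pi_1(R_y)$ is finite.

By the local conic structure, $R_y$ is homotopy equivalent to the intersection of $M^\circ$ with a small ball about $y$. Property (F) holds at every point of $M^\circ$.

The next facts are elementary; compare [5] for (iii).

**Proposition 2.2** (calculus of Lipschitz quotients) *The following assertions hold for polyhedra.*

(i) *Compositions of Lipschitz quotients, their products with identity mappings, and their joins $\mathrm{id}*g\colon(1-t)a+tx\mapsto(1-t)a+tg(x)$ are Lipschitz quotients. They are PL if the data are.*

(ii) *Let $g\colon P\to Q$, where $Q$ is a finite union of polyhedra $Q_i$. If each $g^{-1}(Q_i)$ is a polyhedron and each $g\colon g^{-1}(Q_i)\to Q_i$ is a Lipschitz quotient, then so is $g$.*

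(iii) *A simplicial surjection $g$ is open if and only if, for all simplices $\tau$ and $\sigma\supset g(\tau)$, there is a simplex $\tau'\supset\tau$ with $g(\tau')=\sigma$. Every open PL surjection is a Lipschitz quotient.*

(iv) *For every point $e$ of a compact PL $n$-manifold $E$ there is a piecewise affine mapping $\psi\colon\mathbb R^n\to E$ with $\psi(0)=e$ that is metrically regular around $0$.*

*Proof* In (i) only joins need comment. For $t\le t'$, the distance between $(1-t)a+tx$ and $(1-t')a'+t'x'$ is comparable with
$$t'-t+(1-t')\|a-a'\|+t\|x-x'\|,$$
which gives both required estimates.

Hoffman's error bound [6] has two consequences. First, an affine mapping of a convex polytope onto its image is a Lipschitz quotient. Second, given polyhedra $A,A'$ and sufficiently close points $a\in A$, $a'\in A'$, there is $a''\in A\cap A'$ with $\|a-a''\|\le C\|a-a'\|$. Using the second fact in $P$ and in $Q$ proves (ii).

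Openness at a point of $\operatorname{ri}\tau$ implies the condition in (iii). Conversely, that condition and the first fact show that each $g^{-1}(\sigma)\to\sigma$ is a Lipschitz quotient, so (ii) applies. Every PL mapping of polyhedra is simplicial in suitable triangulations.

For (iv), project $\mathbb R^n$ onto $I^n$, replace $x_n$ by $|x_n|$ if $e\in\partial E$, and apply a PL chart. □

To pass from polyhedra to semialgebraic sets we use Valette's regular vector theorem ([19], [20, Corollary 2.4]) in the following form. *A semialgebraic subset of $\mathbb R^m$ with empty interior is carried by a semialgebraic bi-Lipschitz homeomorphism of $\mathbb R^m$ into the union of the graphs of finitely many Lipschitz semialgebraic functions $\xi_0\le\dots\le\xi_k$ on $\mathbb R^{m-1}$.* The proof below adapts the usual triangulation by cylinders.

**Lemma 2.3** (Lipschitz homeomorphisms onto polyhedra) *Let $B\subset\mathbb R^m$ be compact and semialgebraic, and let $A_1,\dots,A_l\subset B$ be semialgebraic. There is a Lipschitz semialgebraic homeomorphism $\phi$ of $B$ onto a triangulated polyhedron such that each $\phi(A_i)$ is a union of open simplices.*

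*Proof* We use induction on $m$, the case $m=0$ being trivial. Put $A_0:=B$. We may assume that the boundaries of all $A_i$ lie in the graphs of $\xi_0\le\dots\le\xi_k$ as above. Set $w_j:=\xi_j-\xi_{j-1}$.

Apply the induction hypothesis to the projection $B'$ of $B$. As subsets take the sets $B'\cap\{w_j=0\}$ and the projections of the intersections of each $A_i$ with each graph and each open band between consecutive graphs. This gives a mapping $\phi'$ onto a complex. After barycentric subdivision, let $\ell_j$ be the simplicial function equal to $0$ at the vertices of $\phi'(B'\cap\{w_j=0\})$ and to $1$ at the other vertices. Then $\ell_j\circ\phi'$ and $w_j$ have the same zeros in $B'$.

Replacing the barycentric coordinates $\lambda_v$ by $\lambda_v^p/\sum_u\lambda_u^p$ defines a Lipschitz semialgebraic homeomorphism $\kappa_p$. It preserves open simplices and satisfies $\ell_j\circ\kappa_p\le C_p\ell_j^p$. Replacing $\phi'$ by $\kappa_p\circ\phi'$ for a large integer $p$, we may therefore assume by the Łojasiewicz inequality that $\ell_j\circ\phi'\le Cw_j$.

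For $x\in B'$ and $\xi_0(x)\le t\le\xi_k(x)$ put $u_j:=\min\{w_j(x),(t-\xi_{j-1}(x))_+\}$ and

$$\phi(x,t):=\Big(\phi'(x),\ \sum_j\ell_j(\phi'(x))\,\frac{u_j}{w_j(x)}\Big),\qquad \frac00:=0.$$

This mapping is Lipschitz. Indeed, two values of one summand with $w'\le w$ satisfy
$$\Big|\frac{\ell u}{w}-\frac{\ell'u'}{w'}\Big|\le|\ell-\ell'|+C\big(|u-u'|+|w-w'|\big).$$
It is a bijection onto the polyhedron $\{(y,s)\mid 0\le s\le\sum_j\ell_j(y)\}$ and takes the graphs and bands over open simplices to open convex cells. Each $A_i$ is a union of such graphs and bands. It remains to triangulate the cells and restrict $\phi$ to $B$. □

## 3 Necessary Conditions for Metric Regularity

In this section we show that the preimage of the singular set has codimension at least three, and then lift loops from the manifold part.

**Theorem 3.1** (finiteness of fundamental groups) *Let $\Omega$ be a closed convex semialgebraic set, let $M$ be closed and semialgebraic, and let $f\colon\Omega\to M$ be continuous and semialgebraic.*

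(i) *If $f$ is metrically regular around $\bar x$, then $M$ has property* (F) *at every point near $\bar y:=f(\bar x)$.*

(ii) *If $\Omega$ is compact and $f$ is surjective and metrically regular around every point, then $M^\circ$ is connected and $\pi_1(M^\circ)$ is finite.*

*Proof* We may assume that $\Omega$ has nonempty interior in $\mathbb R^n$. In (i) it suffices to verify (F) at $\bar y$, because regularity persists around nearby points and their images fill a neighborhood of $\bar y$. Triangulate a neighborhood of $\bar y$ with $\bar y$ as a vertex, and let $U$ be its open star. Let $B$ be the intersection of $\Omega$ with an open ball about $\bar x$, so small that $f(B)\subset U$ and (2.1) holds for $x\in B$ and $y$ in a neighborhood of $f(B)$. In (ii) triangulate $M$ and put $B:=\Omega$, $U:=M$. In both cases $f\colon B\to M$ is open.

*Step 1. If $\operatorname{ri}\sigma$ meets $f(B)$ and $\operatorname{lk}\sigma\ne\emptyset$, then*

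$$\dim\big(B\cap f^{-1}(\operatorname{ri}\sigma)\big)\le n-1-\dim\operatorname{lk}\sigma.\tag{3.1}$$

Take a simplex $\tau\supset\sigma$ of dimension $d:=\dim\sigma+1+\dim\operatorname{lk}\sigma$. Outside a subset of $\tau$ of dimension less than $d$, the fibers of $f|_B$ have dimension at most $n-d$. By curve selection, each $y\in f(B)\cap\operatorname{ri}\sigma$ is an endpoint of an open semialgebraic arc, not containing $y$, over which this bound holds. The preimage $A$ of the arc in $B$ has dimension at most $n-d+1$. Openness gives $B\cap f^{-1}(y)\subset\operatorname{cl}A\setminus A$, so this fiber has dimension at most $n-d$. This proves (3.1).

*Step 2. If $\operatorname{ri}\sigma$ meets $f(B)$ and $\dim\operatorname{lk}\sigma\le1$, then $\operatorname{ri}\sigma\subset M^\circ$.*

By general position, removing a relatively closed semialgebraic set of codimension at least two from a convex set leaves it connected. In codimension at least three it remains simply connected. Boundary points cause no difficulty, since paths can first be pushed into the interior.

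Let $B'\subset B$ be a small convex relatively open neighborhood of a point of $f^{-1}(\operatorname{ri}\sigma)$. Then $f(B')$ lies in the open star of $\sigma$ and meets every open simplex of that star.

Suppose that the link is a finite set with at least two points. Then $B'\setminus f^{-1}(\sigma)$ is disconnected. Together with (3.1), this shows that $f^{-1}(\sigma)\cap\operatorname{int}B'$ has dimension $n-1$, so it is a smooth hypersurface near one of its points. Each of the two sides is mapped into a single open simplex of the star. By openness the link has exactly two points.

If the link has dimension one, then $B'\setminus f^{-1}(\sigma)$ is connected by (3.1), and hence so is the link. By the previous case its vertices have degree at most two. It is therefore an arc or a circle. The remaining cases are trivial.

*Step 3.* Put $R:=U\cap M^\circ$. By Steps 1 and 2, the set $B_0:=B\cap f^{-1}(R)$ is connected and simply connected. Its image meets every component of $R$: in (i) this holds because radial contraction towards $\bar y$ preserves $R$. Thus $R$ is connected.

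The semialgebraic sets $B\cap f^{-1}(y)$ have at most $\nu$ components, for some $\nu$ independent of $y$. Suppose that $\pi_1(R)$ has more than $\nu$ elements. Choose pairwise nonhomotopic semialgebraic loops $\gamma_0,\dots,\gamma_\nu$ in $R$ with a common base point.

In (i), contract these loops radially towards $\bar y$. Their lengths tend to zero, because in a semialgebraic family of paths each coordinate has a bounded number of intervals of monotonicity. By (2.1), their base points have preimages tending to $\bar x$.

We now use the path lifting argument of [1]. Parametrize a loop by arc length, partition it finely, and choose successive preimages by (2.1). The resulting polygonal paths in $\Omega$ are $\mu$-Lipschitz, and a uniform limit of them is a lift of the loop. Hence the loops, sufficiently contracted in case (i), have lifts in $B_0$ with a common initial point.

Two of the lifts end in the same component of the fiber, and this component is path connected. So $\gamma_i\gamma_j^{-1}$ is homotopic in $R$ to the image of a loop in $B_0$ for some $i\ne j$. This contradicts the simple connectedness of $B_0$ and completes the proof. □

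## 4 Metrically Regular Resolution of Polyhedra

We begin by covering a polyhedron openly by one of very simple homotopy type.

**Lemma 4.1** (open mappings from simple polyhedra) *Every connected polyhedron $V$ admits an open PL surjection $g\colon T\to V$, where $T$ is a polyhedron homotopy equivalent to a connected graph that is not a tree. If $\pi_1(V)$ is finite, it also admits one with $T$ contractible.*

*Proof* For the second assertion we pass to the finite universal covering and assume that $V$ is simply connected.

Let $Q_i$ and $U_i$ be the closed and open vertex stars of a triangulation of $V$. Take a subdivision $K$ so fine that each of its simplices lies in some $U_i$. Form a complex $T_0$ from disjoint copies $D_i$ of the complexes $K|_{Q_i}$ by adding an edge between any two copies of the same vertex. There is a natural simplicial surjection $g\colon T_0\to K$. Since the $D_i$ are contractible, $T_0$ is homotopy equivalent to a connected graph.

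For the first assertion, let $W$ be $T_0$ with a triangulated circle attached at a vertex, and extend $g$ by a constant. For the second, $g$ is null-homotopic and extends over $W:=CT_0$. By relative simplicial approximation [22], the extension can be made simplicial after a subdivision that leaves $T_0$ unchanged. In both cases $W$ is connected and each $D_i$ is a full subcomplex of $W$.

We enlarge $W$, without changing its homotopy type, until $g$ is open. The intermediate complexes may contain several simplices with the same vertices; they are still polyhedra. Call a vertex *anchored* if, in the current complex, it is joined to $T_0$ by an edge path on which $g$ is constant.

Take a simplex $\tau$ of the original complex $W$ that has not yet been treated and has an anchored vertex $w$. Choose $i$ with $g(\tau)\subset U_i$. If $\tau$ meets $D_i$, the intersection is a face, and we put $A:=\tau\cup D_i$. Otherwise put $A:=\tau\cup\alpha\cup D_i$, where $\alpha$ is a shortest edge path from $\tau$ to $D_i$ on which $g\equiv g(w)$. Such a path exists by the construction of $T_0$. In either case $A$ is a contractible simplicial complex.

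Let $A^+\supset A$ be the complex with the same vertices whose simplices are all vertex sets mapped into a simplex of $K|_{Q_i}$. It deformation retracts linearly onto $D_i$, so it is contractible. Attaching $A^+$ along $A$ therefore preserves the homotopy type. It also anchors all vertices of $\tau$.

By Proposition 2.2(iii), the mapping $A^+\to Q_i$ is open. All vertices of $A^+$ outside $D_i$ are mapped into $U_i$, and hence $g(A^+\setminus D_i)\subset U_i$. Consequently the extended mapping into $V$ is open at every point of $\tau$ and at every new point. Later enlargements preserve openness at these points.

Since $W$ is finite and connected, all its simplices are treated after finitely many steps. The final complex is the required $T$. □

The next definition describes the manifolds that will replace singular cones.

**Definition 4.2** (fillings) A *filling* of a compact PL manifold $V$ is a Lipschitz quotient $f\colon E\to CV$ from a compact PL manifold such that $f^{-1}(V)=V\times I^k$ is a codimension-zero PL submanifold of $\partial E$, on which $f$ is the projection to $V$.

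The integer $k$ can be increased by multiplying $E$ by a cube. Recall that codimension-zero submanifolds of the boundary are collared, and that gluing two manifolds along them gives a manifold.

**Lemma 4.3** (reduction of the filling problem) *Let $V$ be a compact PL manifold.*

(i) *There are a closed orientable surface $\Sigma$ with no sphere components and an integer $a\ge0$ such that $V$ has a filling whenever $\Sigma\times(S^1)^a$ has one.*

(ii) *If $V$ is connected and $\pi_1(V)$ is finite, then $V$ is the image of a cube under an open PL mapping. Moreover, $V$ has a PL filling with $E$ connected and $\pi_1(V\times I^k)\to\pi_1(E)$ surjective.*

*Proof* We use the following *transfer principle*. Let $W\to V\times[\alpha,\beta]$ be an open PL surjection from a compact PL manifold, and let the preimages of the two ends be codimension-zero submanifolds of $\partial W$. Suppose that the upper one is $V\times I^k$, mapped by projection. Suppose that the lower one is $V'\times I^l$, mapped by projection followed by an open PL surjection $V'\to V$. Then any filling $E'$ of $V'$ gives a filling of $V$.

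Indeed, multiply $W$ or $E'$ by a cube so that the ends match, and glue them. Identify $CV$ with $(V\times[\alpha,\beta])\cup C(V\times\{\alpha\})$, map $E'$ to the latter cone through $CV'$, and apply Proposition 2.2.

*Step 1. Thickening.* Choose an open PL surjection $g\colon T\to V$ by Lemma 4.1. In (ii) take $T$ contractible. In (i) apply the first assertion of that lemma to a connected orientable finite covering of each component of $V$.

Embed $T$ in $V\times I^k$ so that $g$ is the projection, and put

$$\rho(v,z):=\min\{\|z-z'\|_\infty\mid(v,z')\in T\},\qquad(v,z)\in V\times I^k.$$

This function is continuous because $g$ is open, and it is PL because its epigraph is polyhedral. For small $\varepsilon>0$, the set $N:=\{\rho\le\varepsilon\}$ is a regular neighborhood of $T$. Thus it is an orientable codimension-zero submanifold of $V\times I^k$ that deformation retracts to $T$. The set

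$$W:=\{(v,z,t)\mid\max\{\rho(v,z),\varepsilon\}\le t\le3\}$$

is PL homeomorphic to $V\times I^k\times[0,1]$.

The fiber of $W$ over $(v,t)$ is the closed $t$-neighborhood in $I^k$ of the fiber of $T$ over $v$. It depends continuously on $(v,t)$ in the Hausdorff metric. Hence $W\to V\times[\varepsilon,3]$ and $N\to V$ are open surjections, and the transfer principle applies with $V'=N$.

*Step 2. Identification of $N$.* Replace $T$ by $T\times I^6$, so that $N$ is replaced by $N\times I^6$. In the interior of a component $N'$ of the new manifold, embed a graph by a homotopy equivalence, and let $H$ be its regular neighborhood. In (ii) the graph is a point.

By general position, the inclusions of $\partial N'$, $\partial H$ and $\operatorname{cl}(N'\setminus H)$ into $N'$ induce isomorphisms of fundamental groups. Excision and duality in the universal coverings show that $\operatorname{cl}(N'\setminus H)$ is an $h$-cobordism. It has dimension at least six, and the Whitehead group of a free group vanishes [17]. By the $s$-cobordism theorem [14] it is a product, so $N'\cong H$.

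In (ii), $N$ is thus a PL ball, which proves the first claim. The identity of the ball $CN$ is a filling of $N$. The resulting filling $E=W\cup CN$ of $V$ has the required properties.

*Step 3. Doubling.* In (i), the components of $N$ are orientable handlebodies of positive genus. Hence $N\cong F\times I^a$, where each component of $F$ is a disc with at least one hole.

Consider any product $V_1\times V_2$ of compact PL manifolds, and let $DV_1$ be the double of $V_1$. Glue two copies of $V_1\times V_2\times I\times[0,3]$ along
$$\big(\partial V_1\times V_2\times I\times[0,1]\big)\cup\big(V_1\times V_2\times\{1\}\times[2,3]\big).$$
The result is a manifold that projects openly onto $V_1\times V_2\times[0,3]$. Its lower end is $DV_1\times V_2\times I$, and its upper end is the product of $V_1\times V_2$ with an interval. So a filling of $DV_1\times V_2$ gives one of $V_1\times V_2$. Applying this to each of the $a+1$ factors of $F\times I^a$ proves (i) with $\Sigma:=DF$. □

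**Theorem 4.4** (resolution of polyhedra) *Let $P$ be a polyhedron.*

(i) *If every compact PL manifold has a filling, then $P$ is the image of a compact PL manifold under a Lipschitz quotient.*

(ii) *If $P$ has property* (F) *at every point and $P^\circ$ is connected with finite fundamental group, then $P$ is the image of a cube under an open PL mapping.*

*Proof* We may assume that $P$ has pure dimension. In (ii) this is automatic. In (i), replace each maximal simplex $\sigma$ by
$$\{(x,z)\in\sigma\times\mathbb R^{\dim P-\dim\sigma}\mid\|z\|_\infty\le\lambda_\sigma(x)\},$$
where $\lambda_\sigma$ is the least barycentric coordinate. The new polyhedron projects openly onto $P$.

Suppose that $S:=P\setminus P^\circ$ is nonempty, and let $j:=\dim S$. We construct a Lipschitz quotient $g\colon P'\to P$, where $P'$ has pure dimension and its singular set has dimension less than $j$. In (ii), $g$ will be PL and $P'$ will satisfy the same hypotheses as $P$. Iteration then proves (i), and together with Lemma 4.3(ii) it proves (ii).

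*Step 1. Construction of $P'$.* Triangulate $P$ so that $S$ is a full subcomplex, and let $S_0$ be the $(j-1)$-skeleton of $S$. Let $\sigma$ range over the $j$-simplices of $S$. No simplex contains two of them, and each link $V_\sigma$ is a nonempty PL manifold disjoint from $S$. Let $P_0$ be the union of the simplices containing no $\sigma$. After stellar subdivision at the barycenters, the former star of $\sigma$ is $\partial\sigma*CV_\sigma$. It meets $P_0$ in $\partial\sigma*V_\sigma$.

Choose fillings $f_\sigma\colon E_\sigma\to CV_\sigma$ with a common $k$. In (ii), property (F) on $\operatorname{ri}\sigma$ says that $V_\sigma$ is connected with finite fundamental group, and we use the fillings of Lemma 4.3(ii).

Let $\lambda$ be the simplicial function equal to $0$ at the vertices of $S$ and to $1$ at the others. The polyhedron
$$P^k:=\{(x,z)\in P\times\mathbb R^k\mid\|z\|_\infty\le\lambda(x)\}$$
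is a manifold away from $S$. Its part over the star of $\sigma$ is $\partial\sigma*C(V_\sigma\times I^k)$. Replace each such part by $\partial\sigma*E_\sigma$, attached along $\partial\sigma*(V_\sigma\times I^k)$, and call the result $P'$. Define $g$ as the projection over $P_0$ and as $\mathrm{id}*f_\sigma$ on the new parts. By Proposition 2.2 it is a Lipschitz quotient, and it is PL in case (ii).

The set $(\partial\sigma*E_\sigma)\setminus\partial\sigma$ is a manifold. Since $V_\sigma\times I^k$ is collared both in its cone and in $E_\sigma$, the spaces $P'$ and $P^k$ are locally PL homeomorphic at the attaching points outside $S_0$. Thus $P'\setminus S_0$ is a manifold of dimension $\dim P+k$.

*Step 2. Preservation of the hypotheses in* (ii). Let $U$ be either $P$ or the open star of a simplex of $S_0$ in the subdivided complex. Triangulate $P'$ using its join decompositions. Then $g$ preserves the barycentric coordinates at the vertices of $S_0$. Hence $U':=g^{-1}(U)$ is either $P'$ or the open star of the same simplex in $P'$.

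The sets $O_\sigma:=U\cap\operatorname{ri}\sigma$ are empty or contractible. The set $U\setminus S$ is the union of $U_0:=(U\cap P_0)\setminus S$ and the products $O_\sigma\times(CV_\sigma\setminus\{0\})$. It deformation retracts to $U_0$, which is therefore connected with finite fundamental group.

The set $U'\setminus S_0$ is obtained from $U_0\times I^k$ by attaching $O_\sigma\times E_\sigma$ along $O_\sigma\times V_\sigma\times I^k$. By Lemma 4.3(ii) and van Kampen's theorem, it is connected and its fundamental group is a quotient of $\pi_1(U_0)$. Its complement in the manifold $U'\cap(P')^\circ$ has codimension at least two. That manifold is thus also connected with finite fundamental group. This verifies (F) on $S_0$ as well as the global condition, and completes the proof. □

## 5 Set Images under Semialgebraic Mappings

We can now characterize the images, first globally and then locally.

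**Theorem 5.1** (metrically regular images of compact convex sets) *For a nonempty compact semialgebraic set $M$ the following are equivalent:*

(a) *There is a continuous semialgebraic surjection $f\colon\Omega\to M$ from a compact convex semialgebraic set that is metrically regular around every point.*

(b) *There is such a surjection with $\Omega=I^n$ for some $n$.*

(c) *$M$ has property* (F) *at every point, and $M^\circ$ is connected with finite fundamental group.*

*If $M$ is a polyhedron, then $f$ in* (b) *can be chosen piecewise affine.*

*Proof* The implication (b)$\Rightarrow$(a) is trivial, and (a)$\Rightarrow$(c) is Theorem 3.1. Assume (c), and take $\phi\colon M\to P$ from Lemma 2.3, or the identity if $M$ is a polyhedron. Theorem 4.4(ii) gives an open PL surjection $g\colon I^n\to P$. For $f:=\phi^{-1}\circ g$ we have

$$\operatorname{dist}\big(x;f^{-1}(y)\big)\le\mu\,\|\phi(f(x))-\phi(y)\|\le\mu\operatorname{Lip}(\phi)\,\|f(x)-y\|,$$

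which proves (b). □

**Theorem 5.2** (characterization of images under restrictive metric regularity) *Let $M\subset\mathbb R^m$ be closed and semialgebraic, and let $\bar y\in M$. The following are equivalent:*

(a) *There are a closed convex semialgebraic set $\Omega$, a continuous semialgebraic mapping $f\colon\Omega\to\mathbb R^m$, and $\bar x\in f^{-1}(\bar y)$ such that $f(\Omega)$ coincides with $M$ near $\bar y$ and $f\colon\Omega\to f(\Omega)$ is metrically regular around $\bar x$.*

(b) *The same holds with $\Omega=\mathbb R^n$ for some $n$.*

(c) *$M$ has property* (F) *at every point near $\bar y$.*

*If $M$ is polyhedral, then $f$ in* (b) *can be chosen piecewise affine.*

*Proof* Again (b)$\Rightarrow$(a) is trivial. For (a)$\Rightarrow$(c), intersect $\Omega$ with a small closed ball about $\bar x$ and apply Theorem 3.1(i).

Assume (c). Triangulate a neighborhood of $\bar y$ with $\bar y$ as a vertex, linearly if $M$ is polyhedral. Let $M_1\cong CL$ be the closed star of $\bar y$. Away from the apex, its manifold part is $(0,1]\times L^\circ$. For $l\in L$, the homotopy type of the local manifold part at $tl$ is therefore independent of $t\in(0,1]$. Hence $M_1$ has property (F) at every point. Moreover, $M_1^\circ$ is homotopy equivalent to $R_{\bar y}$. Apply Theorem 5.1 to $M_1$, and precompose with the mapping $\psi$ of Proposition 2.2(iv) at a preimage of $\bar y$. □

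**Corollary 5.3** (matrices of bounded rank) *Let $1\le r<p\le q$, let $M$ be the set of real $p\times q$ matrices of rank at most $r$, and let $\bar y\in M$ have rank less than $r$. The conditions of Theorem 5.2 hold if and only if $r\le p-2$.*

*Proof* The matrices of rank $r$ lie in $M^\circ$, and the others form a subset of $M$ of codimension $p+q-2r+1\ge3$. Let $y$ have rank $s<r$. Passing to Schur complements shows that $R_y$ has the same components and fundamental group as the set of $(p-s)\times(q-s)$ matrices of rank $r-s$.

This set fibers over the Grassmannian of $(r-s)$-planes in $\mathbb R^{p-s}$. The fiber is homotopy equivalent to the Stiefel manifold of $(r-s)$-frames in $\mathbb R^{q-s}$, which is $(q-r-1)$-connected.

If $r\le p-2$, the fiber is simply connected and the base has fundamental group $\mathbb Z/2$, so (F) holds. If $r=p-1$ and $s=r-1$, the fiber is connected and the base is a circle, so (F) fails. Every neighborhood of $\bar y$ contains matrices of rank $r-1$. □

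**Corollary 5.4** (absence of an algorithmic criterion) *No algorithm decides, given a polyhedron with rational vertices and one of its vertices, whether the conditions of Theorem 5.2 hold.*

*Proof* From a finite group presentation one can effectively construct a closed connected PL four-manifold $V$ with that fundamental group. The cone $CV$ satisfies (c) at its apex exactly when the group is finite. Finiteness of finitely presented groups is undecidable [13]. □

**Example 5.5** (regularity at a point and around a point) The singular $2\times2$ matrices are linearly equivalent to $M:=\{(a,b)\in\mathbb C^2\mid|a|=|b|\}$. The function $e(\tau):=\big((1+i\tau)/(1-i\tau)\big)^4$ maps $[-\frac12,\frac12]$ onto the unit circle. For $\alpha,\beta\in\mathbb R$ and $u\in\mathbb R^3$ put
$$f(\alpha,\beta,u):=\|u\|\big(e(\alpha)e(u_1/\|u\|),\ e(\beta)e(u_2/\|u\|)\big),\qquad f(\alpha,\beta,0):=0.$$
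This mapping is semialgebraic and locally Lipschitz. For $u\ne0$ it is a submersion onto $M\setminus\{0\}$. For fixed $\alpha,\beta$ it attains each $y\in M$ with $\|u\|=\|y\|/\sqrt2$. Thus $f\colon\mathbb R^5\to M$ is metrically regular *at* every point. By Corollary 5.3, no continuous semialgebraic mapping of a Euclidean space onto $M$ is metrically regular *around* a preimage of the origin.

## 6 Set Images under Lipschitz Mappings

In this section we prove that every compact PL manifold has a filling. The first ingredient is a folding at infinitely many scales. Compare Csörnyei's Lipschitz quotient of $\mathbb R^3$ onto $\mathbb R^2$ that vanishes on a plane [3].

**Lemma 6.1** (folding onto a variable cube) *Let $P$ be a polyhedron, and let $w\colon P\to[0,1]$ be Lipschitz. There is a Lipschitz quotient of $P\times I^{2n}$ onto*
$$P_w:=\{(x,\zeta)\in P\times\mathbb R^n\mid\|\zeta\|_\infty\le w(x)\}$$
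*that preserves the first coordinate.*

*Proof* Conjugate the rotations of the disc by its radial homeomorphism with $I^2$, and take the first coordinate. This gives Lipschitz quotients $\ell_\theta\colon I^2\to I$, $0\le\theta\le1$, with uniform constants and Lipschitz dependence on $\theta$, such that $\ell_0$ and $\ell_1$ are the first and second coordinate projections.

Let $\omega_j\colon I\to I$ be the $j$th iterate of $z\mapsto1-2|z|$. It is $2^j$-Lipschitz and satisfies (2.1) with $\mu=2^{-j}$. For $t=2^{-j-\theta}$ with $j=0,1,\dots$ and for $z=(z_0,z_1)\in I^2$ put
$$\varphi(t,z):=t\,\ell_\theta\big(\omega_j(z_j),\omega_{j+1}(z_{j+1})\big),\qquad\varphi(0,z):=0,$$
where the indices of $z$ are read modulo two. The formulas agree at $t=2^{-j}$. The function $\varphi$ is Lipschitz, and the surjections $\varphi(t,\cdot)\colon I^2\to[-t,t]$ satisfy (2.1) with a common constant.

Use $\varphi(w(x),\cdot)$ in each of the $n$ coordinates. To reach a prescribed point $(x',\zeta')$, first change $x$ to $x'$ and then adjust $z$. This gives (2.1). □

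By Lemma 4.3(i), it suffices to fill $V=\Sigma\times(S^1)^a$. We identify $V$, by a bi-Lipschitz homeomorphism, with a Riemannian manifold of nonpositive curvature. Let $V_1,\dots,V_r$ be its components, and put $Y:=V\times\mathbb R$ and $n:=\dim Y\ge3$.

We next construct a set $Z$ that will be mapped to the apex. It combines the classical constructions of the Menger sponge and the lakes of Wada.

Fix an odd integer $q\ge4r+3$. The *cubes of level* $k$ are the closed cubes of side $q^{-k}$ in the standard subdivision of $Q:=[0,1]^n$. Two cubes of the same level are *adjacent* if they share a facet. The children of a cube are indexed by $\{1,\dots,q\}^n$. Its $i$th *cross*, $1\le i\le r$, consists of the children with at least $n-1$ indices equal to $4i$. A cross has a central cube and $2n$ arms, and different crosses are disjoint because $n\ge3$.

Children in no cross are *ordinary*. Their adjacency graph is connected. Indeed, only isolated cubes are missing from a layer whose last index differs from all $4i$, every other ordinary child has an ordinary neighbor in such a layer, and a corner column joins the layers. We take $q$ so large that the number of edges outside a spanning tree of this graph is at least the number of generators needed for each $\pi_1(V_i)$.

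Declare $Q$ *white*, and assign the colors $1,\dots,r$ inductively:

- Children of a colored cube inherit its color.
- In a white cube, the children in the $i$th cross receive color $i$. As an exception, the end cube of an arm stays white if the cube across the corresponding facet of the parent has a color different from $i$.
- All other children of a white cube are white.

Cubes of different colors are disjoint, by induction on the level. Let $Z$ be the intersection over $k$ of the unions of the white cubes of level $k$. Crosses avoid the faces of codimension two, so *all such faces of white cubes lie in* $Z$. Each point of $Q\setminus Z$ has a color, which is locally constant.

For each $i$, choose a facet in which the $i$th cross of $Q$ meets $\partial Q$, and let $\Delta_i$ be its concentric copy of half the size. Attach $V_i\times[0,\infty)$ to $Q$ by identifying $\Delta_i$ with a PL ball in $V_i\times\{0\}$. Let $v_i\in V_i$ correspond to the center of $\Delta_i$. This gives a PL manifold $X$. Put
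$$\delta(x):=\min\{1,4q\operatorname{dist}(x;Z)\}\ \text{ on }Q,\qquad\delta:=1\ \text{ on }V\times[0,\infty).$$
Give $\Lambda:=X\setminus Z$ the length metric defined by $\|dx\|/\delta(x)$ on $Q\setminus Z$ and by the product metric on the cylinders. Its components are complete and locally compact. Hence their universal coverings are geodesic spaces with compact closed balls.

**Lemma 6.2** (descent at a fixed scale) *There is a Lipschitz mapping $g=(\pi,h)\colon\Lambda\to Y$ that is the identity on $V\times[0,\infty)$, satisfies $h=\log\delta$ on $Q\setminus Z$, and sends points of color $i$ into $V_i\times\mathbb R$. Moreover, there are $b,c>0$ such that its lifts $\tilde g$ between the universal coverings of the components have the following property: whenever $d(\tilde g(x),y)\ge b$, there is $p$ with*

$$d(x,p)\le c\quad\text{and}\quad d(\tilde g(p),y)\le d(\tilde g(x),y)-2.\tag{6.1}$$

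*Proof* Choose Lipschitz loops $\gamma\colon[-\frac12,\frac12]\to V_i$ generating $\pi_1(V_i,v_i)$, and assign them to distinct edges outside the spanning tree.

In any white cube, such an edge represents two adjacent ordinary children. Their $i$th crosses meet in a common facet $F$ of two end cubes. We have $\partial F\subset Z$, since the lateral neighbors of these end cubes are white. Write nearby points as $(u,s)$, where $u\in F$ and $s$ is the normal coordinate. On the *gate* $\{|s|\le\frac12\operatorname{dist}(u;\partial F)\}\setminus\partial F$ put
$$\pi(u,s):=\gamma\big(s/\operatorname{dist}(u;\partial F)\big).$$
The local Lipschitz constant of this mapping is $O(1/\delta)$. The gates are disjoint and locally finite in $\Lambda$.

In a small neighborhood of $\Delta_i$ in $Q$, extend the inclusion $\Delta_i\subset V_i$ by contracting it to $v_i$. At all other points of color $i$ put $\pi:=v_i$. This defines a Lipschitz mapping $g$.

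The center of the $i$th cross of a white cube of level $k$ is called a *station* of color $i$ and rank $-k$. At this point $\delta\asymp q^{-k}$. The point $(v_i,j)$, $j=1,2,\dots$, is a station of rank $j$. A path through the centers of adjacent colored cubes of level $l$ stays at distance at least $q^{-l}/2$ from $Z$, so each of its steps has bounded length in $\Lambda$. It follows that each of the next three moves can be made along a path of uniformly bounded length.

*From any point to a station.* This is clear on the cylinders. For $x\in Q\setminus Z$, take the least $l$ with $2\sqrt n\,q^{-l}\le\operatorname{dist}(x;Z)$. A cube of level $l$ containing $x$ misses $Z$ and is thus colored. A chain of boundedly many adjacent cubes joins it to a white cube. Follow the chain to its first white cube and enter the cross of the same color there.

*From a station to stations of the next higher and lower ranks.* The white children of a white cube form a connected adjacency graph, and the $i$th crosses of adjacent white cubes are joined. Some ordinary child is adjacent to the parent's $i$th cross near its center, and the $i$th cross of this child is joined to that of the parent. Ranks $0$ and $1$ are joined through $\Delta_i$, and higher ranks along the cylinder.

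*From a station around a loop that $\pi$ maps to a given generator.* In $Q$, descend to an ordinary child, follow the cycle formed by the spanning tree and the corresponding extra edge, and return. Exactly one gate is crossed. On a cylinder, use the generator itself.

Now let $d(\tilde g(x),y_1)\le b$. Move to a station, adjust the rank to match the height of $y_1$, and then apply a word in the generators. We reach a point $p$ with $d(\tilde g(p),y_1)\le c_0$, where $c_0$ does not depend on $b$. The number of moves is bounded in terms of $b$, because only finitely many elements of $\pi_1(V_i,v_i)$ are represented by loops of bounded length. To obtain (6.1), take $b:=c_0+2$ and let $y_1$ be the point at distance $b$ from $\tilde g(x)$ on the geodesic to $y$. □

A Moreau envelope now converts descent at one scale into metric regularity at all smaller scales.

**Proposition 6.3** (existence of fillings) *Every compact PL manifold has a filling.*

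*Proof* We keep the reduction and notation above. Since $T\Sigma\oplus\mathbb R$ is trivial, $Y$ has an orthonormal frame invariant under translations in the last coordinate. We use it to identify tangent spaces with $\mathbb R^n$. On the universal covering of a component, $(y,\xi)\mapsto(y,\exp_y\xi)$ is a diffeomorphism by the Cartan-Hadamard theorem. By compactness of $V$, its derivative and the inverse of its derivative are uniformly bounded for bounded $\xi$.

*Step 1. The envelope.* Let $L\ge1$ be a Lipschitz constant of $g$, and put
$$\varepsilon:=c^{-2},\qquad A:=L^2/\varepsilon,\qquad R:=5A+b+1.$$
On the universal coverings define

$$D(x,y):=\min_p\big\{d(\tilde g(p),y)+\varepsilon\,d(x,p)^2\big\}.$$

Comparison with $p=x$ shows that minimizers satisfy $d(x,p)\le L/\varepsilon$. Hence $D$ is Lipschitz, with constant $1$ in $y$, and
$$d(\tilde g(x),y)-A\le D(x,y)\le d(\tilde g(x),y).$$

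If $D(x,y)\ge R$, then (6.1) gives $D(x,y)\le d(\tilde g(x),y)-1$. Every minimizer then has $d(x,p)\ge1/L$. Moving $x$ a distance $t\le1/L$ along a geodesic towards $p$ gives a point $x'$ with

$$D(x',y)\le D(x,y)-\varepsilon t/L.\tag{6.2}$$

*Step 2. The sublevel sets are star-shaped.* For a unit vector $u$ put $y(t):=\exp_{\tilde g(x)}(tu)$. If $d(x,p)\le L/\varepsilon$, the function $t\mapsto d(\tilde g(p),y(t))$ is convex by nonpositive curvature. It is at most $A$ at $0$ and at least $t-A$ at $t$. Its slope is therefore at least $1/2$ for $t\ge4A$, and the same holds for $D(x,y(t))$. Consequently
$$\{t\ge0\mid D(x,y(t))\le R\}=[0,\rho(x,u)],$$
where $\rho$ is Lipschitz and $R\le\rho\le R+A$. The function $\rho$ is invariant under deck transformations, so it is defined for $x\in\Lambda$.

Put $H_0:=L/\varepsilon+1$. The mapping $\tilde g$ identifies each lifted cylinder with the universal covering of $V_i\times[0,\infty)$. Direct minimization thus gives $\rho=\rho_0:=R+1/(4\varepsilon)$ where $h\ge H_0$.

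Set $H:=H_0+2+2\rho_0$, and for $H_0\le h(x)\le H$ redefine
$$\rho(x,u):=\min\{\rho_0,(H-h(x))/2\}.$$
Nothing changes where $h\le H_0+2$. Define
$$\Gamma:=\{(x,tu)\mid x\in\Lambda,\ h(x)\le H,\ \|u\|=1,\ 0\le t\le\rho(x,u)\},\qquad G(x,\xi):=\exp_{g(x)}\xi.$$
Then $G\colon\Gamma\to V\times(-\infty,H]$ is Lipschitz, and $G(x,\xi)$ has height $H$ exactly when $h(x)=H$.

*Step 3. There are $\eta,\mu>0$ such that, whenever $(x,\xi)\in\Gamma$, $y'\in V\times(-\infty,H]$ and $s:=d(G(x,\xi),y')\le\eta$, we have*

$$\operatorname{dist}\big((x,\xi);G^{-1}(y')\big)\le\mu s.\tag{6.3}$$

We work in the universal coverings. It suffices to find $x'$ with $d(x,x')=O(s)$ such that $\xi':=\exp_{\tilde g(x')}^{-1}y'$ belongs to the fiber of $\Gamma$ over $x'$. The bounds on the exponential mapping then give $\|\xi-\xi'\|=O(s)$.

Suppose that $h(x)\le H_0+1$. Then $D(x,y')\le R+s$. If $D(x,y')\le R$, take $x':=x$. Otherwise apply (6.2) with $t:=Ls/\varepsilon$.

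Suppose that $h(x)\ge H_0+1$. Near $x$, the fibers correspond to balls centered at their base points, with a $\frac12$-Lipschitz radius. Move $x$ towards $y'$ by the distance $\min\{2s,d(x,y')\}$. The new ball contains $y'$. The height remains at most $H$ because it is affine along geodesics. This proves (6.3).

*Step 4. Passage to the cone.* Let $P:=Q\cup(V\times[0,H])$, which is a compact PL manifold. Put $w:=\min\{\delta,H-h\}$ off $Z$ and $w:=0$ on $Z$. For $(x,\zeta)\in P_w$ with $x\notin Z$ and $u:=\zeta/\|\zeta\|$ define
$$\Theta(x,\zeta):=\Big(x,\ \frac{\rho(x,u)}{w(x)}\,\|u\|_\infty\,\zeta\Big),\qquad\Theta(x,0):=(x,0).$$

The function $\delta\rho/w$ equals $\rho$ where $h\le H-1$ and equals $1/2$ where $h\ge H-1$. It is thus Lipschitz with respect to the metric of $\Lambda$ and lies between two positive constants. Hence $\Theta$ is a homeomorphism onto $\Gamma$. On neighborhoods of radius a small fixed multiple of $\delta(x)$, it multiplies distances by a factor comparable with $1/\delta(x)$.

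The mapping $\kappa(v,t):=e^{t-H}v$ takes $V\times(-\infty,H]$ onto $CV\setminus\{0\}$ and multiplies small distances by a factor comparable with $e^t$. At $(v,t)=G(x,\xi)$ we have $e^t\asymp\delta(x)$. Define $f_0:=\kappa\circ G\circ\Theta$, extended by $0$ over $Z$. Then

$$\|f_0(x,\zeta)\|\asymp\delta(x)\asymp\operatorname{dist}(x;Z).\tag{6.4}$$

The two scaling factors cancel. So $f_0\colon P_w\to CV$ satisfies both the Lipschitz estimate and (2.1), with uniform constants, for displacements at most $\eta_1\delta(x)$, where $\eta_1>0$ is fixed. For larger displacements the Lipschitz estimate follows from (6.4).

It remains to prove (2.1) when $s:=\|y'-f_0(x,\zeta)\|\ge\eta_1\delta(x)$. In this case $\|y'\|=O(s)$, and $(x,\zeta)$ lies within $O(s)$ of a point $(z,0)$ with $z\in Z$. This settles the case $y'=0$.

If $y'\neq0$, choose $k\ge0$ with $q^{-k}\asymp\|y'\|$. In a white cube of level $k$ containing $z$, take the station $x'$ whose color corresponds to $y'$. The distance from $G(x',0)$ to $\kappa^{-1}(y')$ is uniformly bounded. Boundedly many applications of (6.3) give a preimage of $\kappa^{-1}(y')$ at bounded distance from $(x',0)$ in $\Gamma$. The corresponding point of $P_w$ lies within $O(q^{-k})=O(s)$ of $(z,0)$.

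Thus $f_0$ is a Lipschitz quotient. Composing it with the mapping of Lemma 6.1 gives a Lipschitz quotient $P\times I^{2n}\to CV$. The preimage of $V$ is $V\times\{H\}\times I^{2n}$, where the mapping is the projection. This is the required filling. □

**Theorem 6.4** (all polyhedra are metrically regular Lipschitz images) *Every compact polyhedron is the image of a compact PL manifold under a Lipschitz quotient. Consequently, for every polyhedral set $M\subset\mathbb R^m$ and every $\bar y\in M$ there are an integer $n$ and a Lipschitz mapping $f\colon\mathbb R^n\to\mathbb R^m$ such that $f(0)=\bar y$, the set $f(\mathbb R^n)$ coincides with $M$ near $\bar y$, and $f$ has the RMR property around $0$.*

*Proof* The first assertion follows from Proposition 6.3 and Theorem 4.4(i). For the second, apply it to a compact polyhedral neighborhood of $\bar y$ in $M$ and use Proposition 2.2(iv). □

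**Remark 6.5** (ranks, normals, and limitations)

(i) If $f\colon\mathbb R^n\to\mathbb R^m$ is continuous, semialgebraic and RMR around $\bar x$, then its image has pure dimension near $f(\bar x)$ by Theorem 5.2. By openness, the rank of $\nabla f$ equals this dimension almost everywhere near $\bar x$. This fails for Lipschitz mappings. Theorem 6.4, applied to the union of a plane and a transversal line, gives a mapping whose derivative has ranks one and two on sets of positive measure in every neighborhood of the origin.

(ii) For $f$ as in Theorem 6.4, the linear projection of $\operatorname{gph}f$ onto $f(\mathbb R^n)$ is metrically regular around $(0,\bar y)$. Hence [11, Theorem 4.2] gives $\widehat N(\bar y;M)=-\ker\widehat D^*f(0)$ for the Fréchet normal cone and coderivative. Thus every polyhedral singularity occurs as the image of a Lipschitz manifold to which the exact formula of [11] applies.

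(iii) Theorem 6.4 does not extend to all semialgebraic sets. Nearby points of a Lipschitz RMR image of $\mathbb R^n$ are joined in it by paths of length comparable with their distance, and this fails for the cusp $y^2=x^3$. We have not determined which nonpolyhedral semialgebraic sets are Lipschitz RMR images, nor the least dimension of the domain in Theorems 5.1, 5.2 and 6.4.
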